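\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\alg}{\textsc{GapHT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\title{Beyond the Huber Rate:\\ Minimax Robust Regression under Oblivious Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with $p$ Gaussian covariates in which an oblivious adversary adds corruptions to all but $k=\kappa n$ of the $n$ responses. The best known error bound is $\sigma\theta$, where $\sigma$ is the noise level and $\theta=\kappa^{-1}\sqrt{p/n}$. Huber regression attains it when $k\gtrsim\sqrt{np}$. We improve both the error and the range of $k$. First, we give a parameter-free estimator, running in time nearly linear in $n$, that matches this bound for all sub-Gaussian noise and beats it for many standard noise laws. The gain is a factor $\sqrt{\log(1/\kappa)}$ for Gaussian noise, $\log(1/\kappa)$ for Cauchy noise, and $\kappa^{-1/4}$ for Laplace noise and for some bounded noise. The estimator is not told the noise law, and we prove matching lower bounds for estimators that are. Second, for sub-Gaussian noise we determine the minimax error at every $k\ge p+1$, using an estimator that is not efficient. Up to a constant multiplying $\theta$, it is $\sigma\max\{\theta,\theta^{k/(k-p)}\}$.
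\end{abstract}

\section{Introduction}
This paper is about least squares regression when most of the responses have been corrupted. The adversary is oblivious: it picks the corruptions without seeing the covariates or the noise. In this model the regression vector can be estimated consistently even when the fraction $\kappa$ of clean responses tends to zero.

Following \citet{suggala}, we judge an estimator by (a) its \textbf{error}, (b) the \textbf{amount of corruption} it tolerates, and (c) its \textbf{running time}. Their main theorem gives a nearly linear time algorithm, AdaCRR, with error $\widetilde O(\sigma\kappa^{-1}\sqrt{p/n})$ for $\kappa\gtrsim1/\log\log n$. They asked for a better breakdown point and for an algorithm that needs no estimate of $\sigma$. \citet{dns} then proved that Huber regression has error $O(\sigma\kappa^{-1}\sqrt{p/n})$ whenever $\kappa\gtrsim\sqrt{p/n}$. We call this the \emph{Huber rate}. It is optimal if all one knows is that $\kappa n$ of the response errors are at most $\sigma$. The model of \citet{suggala} has more structure, because every response carries random noise that the adversary cannot see or cancel. Moreover, neither theorem says anything when $\kappa\ll\sqrt{p/n}$.

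This leaves the question: \emph{what is the smallest achievable error in this model, for a given noise law and a given number of clean responses?}

We show that the Huber rate is not the answer for Gaussian noise, and that it is polynomially too large for other noise laws, including some bounded ones. Let $\varphi$ be the characteristic function of the noise, and let $\omega$ be the frequency at which $|\varphi|^2$ has dropped to about $\kappa$. For the usual noise classes of deconvolution theory and $\sqrt{p/n}\lesssim\kappa\ll1$, the minimax error has order
\[
\frac{1}{\kappa\,\omega}\sqrt{\frac pn}.
\]
(In informal statements we assume $p\ge\log n$.) The Huber rate corresponds to $\omega=1/\sigma$.

Our algorithm, \alg, attains this rate without knowing $\varphi$, $\sigma$ or $\kappa$. Each iteration selects an interval of residuals whose two endpoints have significantly different residual densities. It then regresses a smoothed indicator of that interval on the covariates. The heart of the analysis is that a good interval always exists: to flatten the bump made by the clean points, the adversary must put so many corruptions near zero that they become informative themselves.

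We then turn to $\kappa\ll\sqrt{p/n}$ and find the minimax error over sub-Gaussian noise for every number $k\ge p+1$ of clean responses. The Huber rate remains achievable down to $k\approx p\log(n/p)$. Below that the error follows a different power law. The estimator used here is not efficient, and known lower bounds suggest that no efficient estimator covers this whole range \citep{dgklp}.

\paragraph{Paper Organization.} Section~\ref{sec:setup} states the model and the results, and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:alg} and~\ref{sec:analysis} describe and analyze \alg. Section~\ref{sec:few} treats the case of very few clean responses, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendix.

\section{Problem Setup and Main Results}\label{sec:setup}
We observe independent covariates $x_1,\dots,x_n\sim\cN(0,\Sigma)$, where $\Sigma\succ0$ is unknown, and responses
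\begin{equation}\label{eq:model}
y_i=\ip{x_i}{w^*}+\epsilon_i+b_i .
\end{equation}
The noise variables $\epsilon_i$ are independent of each other and of the covariates. The corruption vector $b\in\R^n$ is fixed and has at least $k$ zero entries. A random $b$ that is independent of the covariates and the noise is handled by conditioning. We put $\kappa=k/n$, so the corruption fraction of \citet{suggala} is $\alpha=1-\kappa$. The error of an estimate $w$ is $\|w-w^*\|_\Sigma=\|\Sigma^{1/2}(w-w^*)\|$.

\paragraph{Notation.} The matrix $X$ has rows $x_i$, and $z_i=\epsilon_i+b_i$. We write
\[
q=p+\log n,\qquad \theta=\frac1\kappa\sqrt{\frac pn}=\frac{\sqrt{np}}{k}.
\]
For $\sigma>0$, $SG(\sigma^2)$ is the class of variables with $\E e^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all $t$. We let $Q>0$ be any number with $\frac1n\sum_i\PP(|y_i|>Q)\le\frac14$. It enters only through the number of iterations. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless we say otherwise.

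The next definition is a version of the noise classes of \citet{fan}.

\begin{defn}[Regular noise]\label{def:reg}
A law with characteristic function $\varphi$ is \emph{regular} if $\varphi$ is $C^2$ away from $0$ and there is $A\ge1$ such that, for $t\neq0$ and $j=0,1,2$,
\[
|\varphi(t)|\ge E(t)/A,\qquad |\varphi^{(j)}(t)|\le A(1+|t|)^{j(\gamma-1)}E(t),\qquad E(t)=(1+|t|)^{-\beta}e^{-\lambda|t|^\gamma}.
\]
Here either $\gamma=\lambda=0$ and $\beta>3/2$ (\emph{ordinary smooth}), or $\gamma,\lambda>0$ and $\beta\in\R$ (\emph{supersmooth}). The \emph{gain} of the law is
\[
\Gamma(\kappa)=\kappa^{-1/(2\beta)}\ \text{ in the first case},\qquad \Gamma(\kappa)=\big(\log(e/\kappa)\big)^{1/\gamma}\ \text{ in the second}.
\]
\end{defn}

The Gaussian law has $\gamma=2$, and the Cauchy and logistic laws have $\gamma=1$. The Laplace law is ordinary smooth with $\beta=2$. So is the bounded law with density $2(1-|x|)_+^3$, for which $\varphi(t)=12t^{-2}-24t^{-4}(1-\cos t)$.

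\subsection{Main Results}
\textbf{A faster rate in nearly linear time.} The only inputs of \alg\ are the data and a number of iterations $T$.

\begin{theorem}[Robust Regression]\label{thm:main}
Let $\kappa\ge C\sqrt{q/n}$ and $T\ge C\log\big(n(1+Q/\sigma)\big)$. In each case below, the output $w_T$ of \alg\ satisfies the stated bound with probability at least $1-T/n^6$.
\begin{enumerate}
\item[(i)] If every $\epsilon_i\in SG(\sigma^2)$, then $\displaystyle\|w_T-w^*\|_\Sigma\le\frac{C\sigma}{\kappa}\sqrt{\frac{p+\log n}{n}}$.
\item[(ii)] If the $\epsilon_i/\sigma$ are i.i.d.\ from a regular law, then, with constants depending only on that law,
\[
\|w_T-w^*\|_\Sigma\le\frac{C\sigma}{\kappa\,\Gamma(\kappa)}\sqrt{\frac{p+\log n}{n}} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $\Sigma=I$ and let the $\epsilon_i/\sigma$ be i.i.d.\ from a regular law. There are $c,\kappa_0>0$, depending only on that law, such that the following holds for $\kappa\le\kappa_0$. For every estimator $\hat w$, even one that knows the law, $\sigma$ and $k$, there are $w^*$ and $b$ for which
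\[
\PP\left(\|\hat w-w^*\|\ge\frac{c\,\sigma}{\kappa\,\Gamma(\kappa)}\sqrt{\frac pn}\right)\ge\frac14 .
\]
\end{theorem}

\noindent\textbf{Remarks.} a) The two theorems match up to constants when $p\ge\log n$. The factor $1/\kappa$ in the Huber rate becomes $1/(\kappa\sqrt{\log(1/\kappa)})$ for Gaussian noise, $1/(\kappa\log(1/\kappa))$ for Cauchy noise, and $\kappa^{-3/4}$ when $\beta=2$. The bounded example above shows that polynomial gains occur within the sub-Gaussian setting of \citet{suggala}.

\smallskip\noindent b) Part (i) is the bound of \citet{dns} at inverse polynomial failure probability. We include it to show that the same algorithm loses nothing when the noise is not regular. The new rates are in part (ii).

\smallskip\noindent c) \alg\ inverts $X^TX$ once, as for ordinary least squares. Each iteration then takes $O(n(p+\log n))$ real operations. There is no sample splitting, and no estimate of $\sigma$ or of the initial error is needed.

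\smallskip\noindent d) Part (ii) uses the fact that corrupted responses in \eqref{eq:model} also contain noise. If the adversary may replace the noise, the Huber rate cannot be improved in general \citep{dns}.

\medskip\noindent\textbf{Every corruption level.} For $k>p$, let $\Psi(t)=\max\{t,\ t^{k/(k-p)}\}$.

\begin{theorem}[Few Clean Responses]\label{thm:few}
Let $p+1\le k\le n$.
\begin{enumerate}
\item[(i)] There is an estimator $\hat w$, depending only on the data and $k$, such that $\|\hat w-w^*\|_\Sigma\le\sigma\Psi(C\theta)$ with probability at least $1-3e^{-5p}$ whenever every $\epsilon_i\in SG(\sigma^2)$.
\item[(ii)] There is a noise law in $SG(\sigma^2)$ such that, for $\Sigma=I$ and every estimator $\hat w$, some $w^*$ and $b$ give $\PP\big(\|\hat w-w^*\|\ge\sigma\Psi(c\theta)\big)\ge1/4$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} a) The error is bounded, uniformly in $w^*$ and $b$, up to the corruption fraction $1-(p+1)/n$. The bound of \citet{dns} stops at $1-C\sqrt{p/n}$.

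\smallskip\noindent b) For $k\ge2p$ the minimax error is $\Theta(\sigma\Psi(\theta))$. If also $k\gtrsim p\log\theta$, this is $\Theta(\sigma\theta)$. At $k=2p$ it is $\Theta(\sigma n/p)$, whereas extrapolating the Huber rate would give $\sigma\sqrt{n/p}$. For large $\theta$ the error exceeds $\sigma$, so the theorem measures how much the corruptions amplify the noise.

\begin{table}[t]
\centering\small
\begin{tabular}{|lllll|}
\hline
Paper & Clean responses $k$ & Noise & Error & Efficient\\
\hline
\citet{suggala} & $\gtrsim n/\log\log n$ & sub-Gaussian & $\widetilde O(\sigma\theta)$ & Yes\\
\citet{dns} & $\gtrsim\sqrt{np}$ & sub-Gaussian & $O(\sigma\theta)$ & Yes\\
\textbf{Theorems \ref{thm:main}, \ref{thm:lower}} & $\gtrsim\sqrt{np}$ & Gaussian & $\Theta(\sigma\theta/\sqrt{\log(1/\kappa)})$ & Yes\\
\textbf{Theorems \ref{thm:main}, \ref{thm:lower}} & $\gtrsim\sqrt{np}$ & ordinary smooth & $\Theta(\sigma\theta\,\kappa^{1/(2\beta)})$ & Yes\\
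\textbf{Theorem \ref{thm:few}} & $\ge p+1$ & sub-Gaussian & $\sigma\Psi(\Theta(\theta))$ & No\\
\hline
\end{tabular}
\caption{Guarantees in model \eqref{eq:model} for $p\ge\log n$ and small $\kappa=k/n$. Here $\theta=\sqrt{np}/k$.}
\end{table}

\section{Related Work}\label{sec:related}
\paragraph{Robust Regression.} Consistency under oblivious corruptions was shown by \citet{tsakonas}, \citet{bhatia} and \citet{suggala}. The closest result to ours is the analysis of Huber regression by \citet{dns}. That paper also covers non-Gaussian designs and gives a fast algorithm based on medians. \citet{pesme} obtain the same dependence on $\kappa$ by stochastic gradient descent on the $\ell_1$ loss. For the noiseless problem, \citet{dgklp} show that efficient statistical query algorithms need the equivalent of $\widetilde\Omega(\sqrt p/\kappa^2)$ samples, although $O(p/\kappa)$ samples suffice for exact recovery.

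\paragraph{Adapting to the Noise.} Adaptation to a fixed unknown error density as $n\to\infty$ is classical \citep{bickel}. \citet{cs} give finite-sample results for symmetric unimodal errors of varying scale. Their residual-balance descent moves along truncated-sign statistics and is the closest algorithm to \alg. Their guarantees rely on the shape of the errors, which an adversary in \eqref{eq:model} is free to destroy. They also study a noiseless planted model, where they note that $p+1$ clean samples determine $w^*$. Our lower bound in Theorem~\ref{thm:few} uses a noisy version of that model.

\paragraph{Deconvolution and Fisher Information.} Minimizing Fisher information over additive contaminations of a Gaussian is a problem of \citet{mallows}; see also \citet{bc}. \citet{johnstone} treats rare contamination, the opposite of our regime. Band-limited kernels that estimate an atom through noise appear in \citet{vanes}. Fourier methods for location estimation under mean-shift contamination are developed by \citet{kg} and \citet{dikl}. We borrow the deconvolution kernel from this literature, as well as the device of matching low frequencies in lower bounds. Here the kernel appears only in the analysis, which is why \alg\ need not know $\varphi$.

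\section{\alg\ Algorithm}\label{sec:alg}
\alg\ (Algorithm~\ref{alg:main}) keeps an estimate $w_t$ and a radius $\rho_t$. Each iteration selects an interval of residuals and then takes a step of length about $\rho_t/4$. The radius shrinks geometrically, as in the subgradient method of \citet{goffin}. Once $\rho_t$ is below the statistical error, all later steps together are too short to matter, so no stopping rule is needed.

\subsection{Selecting the Interval}
Let $K(t)=(1-|t|)_+$ and $H(t)=\int_{-\infty}^tK$. The set of thresholds is
\[
\cA=\{j/\sqrt n:\ j\in\mathbb Z,\ |j|\le n\}\cup\{\infty\}.
\]
For $a\in\cA$, let $J_a$ be the closed interval with endpoints $0$ and $a$, and put
\[
\psi_a(t)=H(t)-H(t-a),\qquad W_a(t)=e^{-\operatorname{dist}(t,J_a)} .
\]
In particular $J_\infty=[0,\infty)$ and $\psi_\infty=H$. Up to sign, $\psi_a$ is a smoothed indicator of $J_a$. For residuals $r\in\R^n$ and a bandwidth $h>0$, define
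\begin{equation}\label{eq:S}
S(h,a)=\frac{\sum_i\psi_a'(r_i/h)}{\sqrt{N(h,a)}},\qquad N(h,a)=q+\sum_iW_a(r_i/h).
\end{equation}
The numerator compares kernel counts of residuals at $0$ and at $ah$. The quantity $N$ is a soft count of the residuals between these points.

\begin{algorithm}[t]
\caption{\alg\ (Density-Gap Hard Thresholding)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $(X,y)$, iterations $T$
\STATE $w_0\leftarrow0$, \ $\rho_0\leftarrow$ twice the $\lceil n/2\rceil$-th smallest $|y_i|$ \quad(return $0$ if $\rho_0=0$)
\FOR{$t=0,\dots,T-1$}
\STATE $r\leftarrow y-Xw_t$
\STATE choose $(h,a)$ maximizing $|S(h,a)|/h$ over $a\in\cA$ and $h\in[\rho_t,n\rho_t]\cap\{2^j:j\in\mathbb Z\}$
\STATE $v\leftarrow\sign(S(h,a))\,(X^TX)^{-1}X^T\psi_a(r/h)$
\STATE $w_{t+1}\leftarrow w_t+\frac{\rho_t}{4}\cdot\frac{\sqrt n\,v}{\|Xv\|}$ \ (no move if $v=0$), \quad $\rho_{t+1}\leftarrow0.8\rho_t$
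\ENDFOR
\STATE \textbf{return} $w_T$
\end{algorithmic}
\end{algorithm}

Line 5 takes $O(n\log n)$ operations. After sorting the residuals, prefix and suffix sums of $1$, $r_i$ and $e^{\pm r_i/h}$ give all $2n+2$ statistics for one bandwidth in $O(n)$ operations, and there are $O(\log n)$ bandwidths.

\subsection{Why Monotone Scores Do Not Suffice}
The classical asymptotic error of an M-estimator with score $\psi$ is $\sqrt{p/n}$ divided by the efficacy $\E\psi'(z)/\sqrt{\E\psi(z)^2}$, where $z$ has the average law of the $z_i$. Let $\psi$ be odd, nondecreasing and Lipschitz with $\psi(\infty)=1$, as in Huber regression. Let the noise have a bounded density $f$, and send the $n-k$ corruptions to infinity. In the limit, $\E\psi'\le2\kappa\|f\|_\infty$ and $\E\psi^2\ge1-\kappa$. For small $\kappa$ the efficacy is then $O(\kappa/\sigma)$, whatever the transition point. This calculation is not used in our proofs, but it explains why we allow finite thresholds $a$.

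\section{Analysis}\label{sec:analysis}
Theorem~\ref{thm:main} follows from a more general statement with universal constants. For i.i.d.\ noise with characteristic function $\varphi$, put $R=1/\varphi$ and
\[
V(\omega)=\omega\cdot\mathrm{TV}\big(R'\,\mathbf 1_{[-\omega,\omega]}\big).
\]
Here $\mathrm{TV}$ is total variation on $\R$, including the jumps at $\pm\omega$. We set $V(\omega)=\infty$ unless $R$ is finite and absolutely continuous on $[-\omega,\omega]$ with a derivative of bounded variation. The function $V$ is nondecreasing. Call $\ell>0$ \emph{admissible} if at least one of the following holds:
\begin{enumerate}
\item[(A)] $\frac1n\sum_i\PP(|z_i|\le\ell)\ge\kappa/2$;
\item[(B)] the $\epsilon_i$ are i.i.d.\ and $V(1/\ell)\le\kappa^{-1/2}$.
\end{enumerate}

\begin{theorem}[\alg\ for Robust Regression]\label{thm:general}
There are universal constants $C_0,C$ with the following property. Let $\kappa\ge C_0\sqrt{q/n}$, let $\ell$ be admissible, and let $T\ge C\log(n(1+Q/\ell))$. Then, with probability at least $1-T/n^6$,
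\[
\|w_T-w^*\|_\Sigma\le\frac{C\ell}{\kappa}\sqrt{\frac qn}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Take $\Sigma=I$ and $u=w^*-w_t$. Gaussian integration by parts and chaining give
\[
X^T\psi_a(r/h)/\sqrt{N(h,a)}=\frac{S(h,a)}{h}\,u+e,\qquad\|e\|\le C\sqrt q .
\]
So the step points towards $w^*$ as long as $|S|\,\|u\|/h\gg\sqrt q$. It remains to show that $\max_a|S(h,a)|\gtrsim\kappa\sqrt n$ when $h\asymp\max\{\rho_t,\ell\}$.

Suppose the maximum is $\eta\sqrt n$, and let $g$ be the smoothed density of the rescaled residuals $r_i/h$. The threshold $a=\infty$ forces $g(0)\lesssim\eta$. The finite thresholds then force $g$ to be very flat: $|g(a)-g(0)|\lesssim\eta^{3/2}\sqrt{1+|a|}$. Under (B) there is a deconvolution kernel $d$, of size $\kappa^{-1/2}$ and with bounded integral, that detects the clean points: $\int dg\ge\kappa/2$. Together these give $\kappa\lesssim\eta+\kappa^{-1/2}\eta^{3/2}$, so $\eta\gtrsim\kappa$. Appendix~\ref{app:general} has the full proof.
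\end{proof}

\noindent\textbf{Discussion.} Roughly, $V(\omega)$ is $1/|\varphi(\omega)|$. So (B) permits $\ell=1/\omega$ as long as $|\varphi(\omega)|^2\gtrsim\kappa$. The lower bound explains why this is the right cutoff. The adversary can cancel the clean bump at all frequencies below $\omega$ by using corruptions with density about $\kappa\omega$. This background contributes Fisher information $(\kappa\omega)^2$. The uncancelled high frequencies contribute about $\kappa\omega^2|\varphi(\omega)|^2$. The two terms balance at $|\varphi(\omega)|^2=\kappa$. Appendix~\ref{app:lower} makes this precise.

\section{Regression with Few Clean Responses}\label{sec:few}
The estimator of Theorem~\ref{thm:few} is least trimmed squares \citep{rousseeuw}, restricted to vectors whose residuals look independent of the covariates. Let $\mathcal C$ be the closure of the set of $w$ such that
\begin{equation}\label{eq:C}
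\Big|\sum_i\mathbf 1\{y_i-\ip{x_i}{w}>a\}\,\sign\ip{x_i}{v}\Big|\le C_*\sqrt{np}\qquad\text{for all }a\in\R,\ v\in\R^p,
\end{equation}
where $C_*$ is a large universal constant. Tests of this kind underlie regression depth \citep{rh} and the inefficient estimator of \citet{cs}. We take
\begin{equation}\label{eq:lts}
\hat w\in\operatorname*{arg\,min}_{w\in\mathcal C}\ \min_{|S|=k}\ \sum_{i\in S}(y_i-\ip{x_i}{w})^2,
\end{equation}
with $\hat w=0$ if $\mathcal C$ is empty. The objective is continuous and almost surely coercive, so the minimum is attained.

The two ingredients cover complementary cases. Take $\sigma=1$ and a candidate at distance $\rho$ from $w^*$. If some interval of length $\rho$ holds many more than $\sqrt{np}$ of the $z_i$, then \eqref{eq:C} rejects the candidate. Otherwise the $z_i$ are thinly spread at scale $\rho$. The probability that any candidate at that distance fits $k$ responses is then at most $(C\theta)^k\rho^{p-k}$. This is the source of the exponent $k/(k-p)$. Both bounds are proved in Appendix~\ref{app:few}.

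\section{Conclusion}\label{sec:conc}
Under additive oblivious corruptions, the best error depends on the decay of the characteristic function of the noise, and not only on its scale. For regular noise and $\sqrt{np}\lesssim k\ll n$, one parameter-free thresholding algorithm attains the optimal rate in nearly linear time. For worst-case sub-Gaussian noise we found the optimal rate for all $k>p$.

Our proofs use Gaussian covariates, and other designs remain open. So do the exact rate for a fixed regular law when $k\ll\sqrt{np}$, and the rate for noise with $\beta\le3/2$, such as exponential noise.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\paragraph{Notation.} The algorithm is equivariant under $x_i\mapsto\Sigma^{-1/2}x_i$, $w\mapsto\Sigma^{1/2}w$, so we take $\Sigma=I$. For $u=w^*-w$ the residuals are $r_i=z_i+\ip{x_i}{u}$. Expectations are always taken with $u$ held fixed. Since $n\ge C_0^2q$, we may assume that $n/q$ exceeds any fixed constant. The standard facts (F1)--(F4) are stated in Appendix~\ref{app:facts}.

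\subsection{Intermediate Results}
The functions $\psi_a,\psi_a',\psi_a''$ are bounded by $2$ and vanish at distance more than $1$ from $J_a$. Hence each $F\in\{\psi_a,\psi_a',W_a\}$ is Lipschitz with $|F|,|F'|\le6W_a$ almost everywhere. Also
\begin{equation}\label{eq:W}
e^{-|s|}W_a(t)\le W_a(t+s)\le e^{|s|}W_a(t).
\end{equation}

\begin{lemma}[Uniform Concentration]\label{lem:conc}
Fix $h>0$, $a\in\cA$ and $F\in\{\psi_a,\psi_a',W_a\}$. Let $\bar x_i=(1,x_i)\in\R^{p+1}$ and $\bar N=q+\sum_i\E W_a(z_i/h)$. With probability at least $1-n^{-10}$,
\[
\sup_{\|u\|\le h}\Big\|\sum_i\big(F(r_i/h)\bar x_i-\E F(r_i/h)\bar x_i\big)\Big\|\le C\sqrt{q\bar N}.
\]
\end{lemma}

\begin{proof}
Rescale so that $h=1$. For $u,v$ in the unit balls of $\R^p$ and $\R^{p+1}$, let
\[
\xi_i(u,v)=F(z_i+\ip{x_i}{u})\ip{\bar x_i}{v},\qquad Z(u,v)=\sum_i(\xi_i-\E\xi_i).
\]
Take two indices at distance $\delta=\|u-u'\|+\|v-v'\|$. Their increment satisfies $|\xi_i(u,v)-\xi_i(u',v')|\le6B_iY_i$. Here $B_i$ is the maximum of $W_a$ between the two residuals, and
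\[
Y_i=|\ip{x_i}{u-u'}|\,|\ip{\bar x_i}{v}|+|\ip{\bar x_i}{v-v'}| .
\]
For integers $m\ge2$, \eqref{eq:W} gives $B_i^m\le B_i\le W_a(z_i)\,e^{|\ip{x_i}{u}|+|\ip{x_i}{u'}|}$. Gaussian moment bounds give $(\E Y_i^{2m})^{1/2}\le(Cm\delta)^m$. Since $z_i$ and $x_i$ are independent, Cauchy--Schwarz yields
\[
\sum_i\E|\xi_i(u,v)-\xi_i(u',v')|^m\le m!\,(C\delta)^m\bar N .
\]
By (F1), $|Z(u,v)-Z(u',v')|\le C\delta(\sqrt{\bar Nt}+t)$ with probability at least $1-2e^{-t}$.

Let $U_0=\{(0,0)\}$. For $j\ge1$ let $U_j$ be a $2^{1-j}$-net of the index set with $|U_j|\le e^{Cjp}$. Link each point of $U_j$ to a nearest point of $U_{j-1}$, and apply the tail bound to each link with $t=C'jq$. For large $C'$, all these bounds hold together with probability at least $1-n^{-10}$. The process $Z$ is continuous and $Z(0,0)=0$. Therefore
\[
\sup|Z|\le C\sum_{j\ge1}2^{-j}\big(\sqrt{\bar Njq}+jq\big)\le C\sqrt{q\bar N},
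\]
where we used $\bar N\ge q$.
\end{proof}

Call a bandwidth $h$ \emph{good} if the conclusion of Lemma~\ref{lem:conc} holds for every $a\in\cA$ and all three functions $F$.

\begin{lemma}[Direction]\label{lem:dir}
Let $h$ be good, $a\in\cA$ and $\|u\|\le h$. Write $S=S(h,a)$ and $N=N(h,a)$. Then $N\le C\,\E N$, and
\begin{align}
\Big|S\sqrt N-\sum_i\E\psi_a'(r_i/h)\Big|&\le C\sqrt{qN},\label{eq:num}\\
\Big\|\frac{X^T\psi_a(r/h)}{\sqrt N}-\frac Sh\,u\Big\|&\le C\sqrt q.\label{eq:dir}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:W} and $\|u\|\le h$, we have $c\bar N\le\E N\le C\bar N$. Lemma~\ref{lem:conc} with $F=W_a$ gives $|N-\E N|\le C\sqrt{q\bar N}$. Since $q\le\min\{N,\bar N\}$, it follows that $N\le C\bar N$ and $c\bar N\le N+C\sqrt{N\bar N}$. So $N$, $\E N$ and $\bar N$ agree up to constants.

Now \eqref{eq:num} is Lemma~\ref{lem:conc} with $F=\psi_a'$. Gaussian integration by parts gives
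\[
\E\psi_a(r_i/h)x_i=\frac uh\,\E\psi_a'(r_i/h).
\]
Combining this with Lemma~\ref{lem:conc} for $F=\psi_a$, with \eqref{eq:num}, and with $\|u\|\le h$ proves \eqref{eq:dir}.
\end{proof}

\begin{lemma}[Deconvolution Kernel]\label{lem:dec}
Assume (B), and let $h\ge\max\{\ell,\|u\|\}$. Put $g(a)=\frac1n\sum_i\E K(r_i/h-a)$ for $a\in\R$. There is a function $d:\R\to\R$ with
\[
|d(a)|\le\frac{C\kappa^{-1/2}}{1+a^2},\qquad\Big|\int d(a)\,da\Big|\le C,\qquad\int d(a)g(a)\,da\ge\frac\kappa2 .
\]
\end{lemma}

\begin{proof}
Fix a smooth even probability density supported in $[-\frac12,\frac12]$, and let $\chi$ be its convolution with itself. The transform $\hat\chi(t)=\int\chi(s)e^{ist}ds$ is nonnegative and at least $1-t^2/2$. The transform $\hat K(s)=(\sin(s/2)/(s/2))^2$ is smooth and positive on $[-1,1]$. Put $R_h(s)=R(s/h)$ and
\[
d(a)=\int_{-1}^1\frac{\chi(s)}{\hat K(s)}\,R_h(s)\,e^{isa}\,ds .
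\]
This function is real by conjugate symmetry.

The total variation of $R_h'\mathbf 1_{[-1,1]}$ is $V(1/h)\le\kappa^{-1/2}$, and $R_h(0)=1$. So $|R_h|$ and $|R_h'|$ are at most $2\kappa^{-1/2}$ on $[-1,1]$. The function $\chi/\hat K$ is fixed, smooth and supported in $[-1,1]$. Hence both the supremum of $\chi R_h/\hat K$ and the total variation of its derivative are at most $C\kappa^{-1/2}$. Two integrations by parts give the first claim. Fourier inversion gives $\int d=2\pi\chi(0)$, which is the second.

For the third claim, note that $\int d(a)K(t-a)\,da=\int\chi(s)R_h(s)e^{ist}ds$ for every $t$. Substitute $t=r_i/h$ and average over $\epsilon_i$. This multiplies the integrand by $\varphi(s/h)$, which cancels $R_h(s)$. Thus
\[
\int d(a)g(a)\,da=\frac1n\sum_i\E\,\hat\chi\Big(\frac{b_i+\ip{x_i}{u}}{h}\Big).
\]
Every term is nonnegative. Each term with $b_i=0$ is at least $1-\|u\|^2/(2h^2)\ge\frac12$.
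\end{proof}

\begin{lemma}[A Significant Interval Exists]\label{lem:signal}
There is a universal $c_0>0$ such that the following holds if $C_0>1/c_0$. If $\ell$ is admissible, $h$ is good and $h\ge4\max\{\ell,\|u\|\}$, then
\[
\max_{a\in\cA}|S(h,a)|\ge c_0\kappa\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $\eta=\max\{\max_a|S(h,a)|/\sqrt n,\ \sqrt{q/n}\}$. Since $\sqrt{q/n}\le\kappa/C_0$, it suffices to prove $\eta\ge c_0\kappa$. We may assume $\eta\le1$. Note that $\eta\ge1/\sqrt n$.

Let $\nu$ be the average of the laws of the $r_i/h$, and let $\bar W(a)=\int W_a\,d\nu\le1$. The function $g(a)=\int K(t-a)\,d\nu(t)$ is a probability density. Set $g(\infty)=0$. Then $\sum_i\E\psi_a'(r_i/h)=n(g(0)-g(a))$ and $\E N\le n(\bar W(a)+\eta^2)$. Lemma~\ref{lem:dir} therefore gives
\begin{equation}\label{eq:gap}
|g(0)-g(a)|\le C\eta\sqrt{\bar W(a)+\eta^2}\qquad(a\in\cA).
\end{equation}
Taking $a=\infty$ shows $g(0)\le C\eta$.

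\emph{Case (A).} If $|z_i|\le\ell$ and $|\ip{x_i}{u}|\le\|u\|$, then $K(r_i/h)\ge\frac12$. The second event has probability at least $\frac12$ and is independent of the first. So $g(0)\ge\kappa/8$, and $\eta\ge c\kappa$.

\emph{Case (B).} By \eqref{eq:gap}, $g(a)\le C\eta$ for every $a\in\cA$. Since $K\ge\frac12$ on $[-\frac12,\frac12]$, every unit interval inside $[-\sqrt n,\sqrt n]$ has $\nu$-mass at most $C\eta$. Let $L=\sqrt n/2$. It follows that $g$ is $C\eta$-Lipschitz on $[-L,L]$, and that for $a\in\cA$ with $|a|\le L$,
\[
\bar W(a)\le C\eta(1+|a|)+e^{-L}\le C\eta(1+|a|).
\]
Insert this bound in \eqref{eq:gap}. Rounding a real $a$ towards zero to a point of $\cA$ changes $g$ by at most $C\eta/\sqrt n\le C\eta^2$. Hence
\[
|g(a)-g(0)|\le C\eta^{3/2}\sqrt{1+|a|}\qquad\text{for all real }|a|\le L .
\]
Now apply Lemma~\ref{lem:dec}:
\begin{align*}
\frac\kappa2&\le g(0)\Big|\int d\Big|+\int_{|a|\le L}|d(a)|\,|g(a)-g(0)|\,da+\int_{|a|>L}|d(a)|\,(g(a)+g(0))\,da\\
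&\le C\eta+C\kappa^{-1/2}\eta^{3/2}+C\kappa^{-1/2}\big(L^{-2}+\eta L^{-1}\big).
\end{align*}
The last term is at most $C\kappa^{-1/2}\eta^2$. Dividing by $\kappa$ gives $1\le C\big(\eta/\kappa+(\eta/\kappa)^{3/2}\big)$, so $\eta\ge c\kappa$.
\end{proof}

\subsection{Main Argument}
Let $\rho_*=C_0\ell\kappa^{-1}\sqrt{q/n}$. Note that $\rho_*\ge8\ell/n$.

\paragraph{The good event.} We require three things.
\begin{enumerate}
\item Every power of two in $[\rho_*,2nQ]$ is good. There are at most $T$ of these, so this fails with probability at most $3(2n+2)Tn^{-10}$.
\item The matrix $\hat\Sigma=X^TX/n$ satisfies $\|\hat\Sigma-I\|\le0.01$. By (F2), this fails with probability at most $2e^{-cn}$.
\item $\|w^*\|\le\rho_0\le2Q$. Given $z_i$, the response $y_i$ is Gaussian with variance $\|w^*\|^2$, so $\PP(|y_i|<\|w^*\|/2)\le0.4$. By this bound, the definition of $Q$ and Hoeffding's inequality, this fails with probability at most $2e^{-cn}$.
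\end{enumerate}
The total failure probability is at most $T/n^6$. From now on assume all three. Each step then has length at most $0.26\rho_t$. Let $u_t=w^*-w_t$.

\paragraph{Induction step.} We claim that $\|u_t\|\le\rho_t$ and $\rho_t\ge\rho_*$ imply $\|u_{t+1}\|\le\rho_{t+1}$. If $\|u_t\|\le\rho_t/2$, then $\|u_{t+1}\|\le0.76\rho_t$ and the claim holds. So assume $\|u_t\|>\rho_t/2$.

All bandwidths searched at time $t$ are good and at least $\|u_t\|$. They include the power of two in $[4\max\{\rho_t,\ell\},8\max\{\rho_t,\ell\})$, because $8\max\{\rho_t,\ell\}\le n\rho_t$. By Lemma~\ref{lem:signal}, the selected pair $(h,a)$ satisfies
\[
\frac{|S(h,a)|}{h}\,\|u_t\|\ge\frac{c_0\kappa\sqrt n}{16}\min\Big\{1,\frac{\rho_t}{\ell}\Big\}\ge\frac{c_0C_0}{16}\sqrt q .
\]
Let $\bar u=u_t/\|u_t\|$. For $C_0$ large, \eqref{eq:dir} shows that $v$ is a positive multiple of $v'=\hat\Sigma^{-1}(\bar u+e)$ with $\|e\|\le0.01$. Then $\|v'-\bar u\|\le0.021$ and $\|Xv'\|/\sqrt n\in[0.97,1.03]$. So $\sqrt n\,v/\|Xv\|$ is within $0.1$ of $\bar u$, and
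\[
\|u_{t+1}\|\le\|u_t\|-\frac{\rho_t}4+\frac{\rho_t}{40}\le0.8\rho_t .
\]

\paragraph{Final bound.} Let $t_*$ be the first time at which $\rho_t<\rho_*$. Since $\rho_0\le2Q$ and $\rho_*\ge8\ell/n$, we have $t_*\le T$. By induction, $\|u_{t_*}\|\le\rho_{t_*}<\rho_*$. The remaining steps have total length at most $0.26\cdot5\rho_*$. Hence $\|u_T\|\le3\rho_*$. \qed

\section{Proof of Theorem~\ref{thm:main}}
For part (i), Chebyshev's inequality gives $\PP(|\epsilon_i|\le2\sigma)\ge3/4$. So $\ell=2\sigma$ satisfies (A), and Theorem~\ref{thm:general} applies.

For part (ii), compute $R$ and $V$ for the law of $\epsilon_i/\sigma$. We have $R'=-\varphi'/\varphi^2$ and $R''=-\varphi''/\varphi^2+2(\varphi')^2/\varphi^3$. Definition~\ref{def:reg} then gives
\[
|R^{(j)}(t)|\le C(1+|t|)^{j(\gamma-1)}/E(t)\qquad(t\ne0,\ j=1,2).
\]
Allowing for jumps of $R'\mathbf 1_{[-\omega,\omega]}$ at $0$ and $\pm\omega$,
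\[
V(\omega)\le\omega\Big(4\sup_{0<|t|\le\omega}|R'(t)|+\int_{-\omega}^{\omega}|R''|\Big)\le
\begin{cases}C\omega(1+\omega)^{\beta-1}&\text{(ordinary smooth)},\\ C\omega\,e^{2\lambda\omega^\gamma}&\text{(supersmooth)}.\end{cases}
\]
Take $\omega=c\,\Gamma(\kappa)$ with $c\le1$ and $2\lambda c^\gamma\le1/4$. In both cases $V(\omega)\le C'c\,\kappa^{-1/2}$, where $C'$ does not depend on $c$ or $\kappa$. So for small $c$, the value $\ell=\sigma/(c\,\Gamma(\kappa))$ satisfies (B). Since $\Gamma(\kappa)\le Cn$, the assumed bound on $T$ is enough for Theorem~\ref{thm:general}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Intermediate Results}
\begin{lemma}\label{lem:assouad}
Let $\Sigma=I$ and let the $\epsilon_i$ be i.i.d.\ with density $f$. Let $\mu$ be a probability measure with $\mu(\{0\})\ge10\kappa$, or let $\mu=\delta_0$. Suppose $g=f*\mu$ is positive and locally absolutely continuous, with $\int(g')^2/g\le\mathcal I$. Then for every estimator there are $w^*$ and $b$, the latter with at least $k$ zeros, such that
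\[
\PP\Big(\|\hat w-w^*\|\ge0.03\sqrt{p/(n\mathcal I)}\Big)\ge\frac14 .
\]
\end{lemma}

\begin{proof}
Draw the $b_i$ i.i.d.\ from $\mu$. Draw $w^*$ uniformly from $\{0,\delta\}^p$, where $\delta=0.2/\sqrt{n\mathcal I}$. By Cauchy--Schwarz, $\int(\sqrt{g(y)}-\sqrt{g(y-t)})^2dy\le t^2\mathcal I/4$. So the data laws at adjacent vertices satisfy $\int(\sqrt{dP}-\sqrt{dP'})^2\le n\delta^2\mathcal I/4=0.01$. Their total variation distance is thus at most $0.1$.

Round $\hat w$ to the nearest vertex. By (F4), the expected number of wrong coordinates is at least $0.45p$. Hence at least $p/10$ coordinates are wrong with probability at least $0.38$. In that case $\|\hat w-w^*\|\ge(\delta/2)\sqrt{p/10}$.

By Chebyshev's inequality, $b$ has fewer than $k$ zeros with probability at most $1/(8.1k)<0.13$. Discard this event and fix the worst remaining pair $(w^*,b)$.
\end{proof}

\subsection{Main Argument}
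Take $\sigma=1$. Constants may now depend on the noise law. Since $\varphi$ and $t\varphi(t)$ are square integrable, the noise has a locally absolutely continuous density $f$ with $f'\in L^2$. Let $\omega=C_1\Gamma(\kappa)$ for a large constant $C_1\ge1$. Then
\begin{equation}\label{eq:tail}
\int_{|t|\ge\omega}t^2\big(|\varphi(t)|^2+|\varphi'(t)|^2\big)\,dt\le C\kappa\omega^3 .
\end{equation}
Indeed, the integral is at most $C\omega^{3-2\beta}$ in the ordinary smooth case and at most $Ce^{-\lambda\omega^\gamma}$ in the supersmooth case.

\paragraph{The corruptions.} Fix an even Schwartz function $D$ whose Fourier transform $\hat D$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Then $\int D=1$ and $|D(x)|\le C_2/(1+x^2)$. Define
\[
D_\omega(x)=\omega D(\omega x),\qquad s=\frac1{20\pi C_2\kappa\omega},\qquad c_s(x)=\frac1{\pi s(1+x^2/s^2)} .
\]
As $\kappa\to0$ we have $\kappa\omega\to0$. So for $\kappa\le\kappa_0$, both $s\ge1$ and $\PP(|\epsilon_1|\le s)\ge\frac12$. Since $s\ge1/\omega$, we have $10\kappa|D_\omega|\le c_s/2$. Therefore
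\[
\mu=10\kappa\,\delta_0+(c_s-10\kappa D_\omega)\,dx
\]
is a probability measure with an atom of mass $10\kappa$ at zero.

\paragraph{The Fisher information.} We have $g=f*\mu=f*c_s+10\kappa v$, where $v=f-f*D_\omega$. Since $c_s(x-e)\ge c_s(x)/3$ for $|e|\le s$,
\[
g\ge\tfrac12\,f*c_s\ge c_s/12 .
\]
Also $|(f*c_s)'|\le(f*c_s)/s$, because $|c_s'|\le c_s/s$. Hence
\[
\int\frac{(g')^2}{g}\le\frac4{s^2}+C\kappa^2s\int(1+x^2)\,v'(x)^2\,dx .
\]
The Fourier transform of $v$ is $\hat v(t)=\varphi(t)(1-\hat D(t/\omega))$, which vanishes for $|t|\le\omega$. As $\omega\ge1$, both $|t\hat v(t)|$ and $|(t\hat v(t))'|$ are at most $C|t|(|\varphi(t)|+|\varphi'(t)|)$. By Plancherel's theorem and \eqref{eq:tail}, the last integral is at most $C\kappa\omega^3$. We conclude that $\int(g')^2/g\le C\kappa^2\omega^2$, and Lemma~\ref{lem:assouad} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:few}}\label{app:few}
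Take $\Sigma=I$, which is no loss by equivariance. Let $B_r$ be the centered ball of radius $r$ in $\R^p$. Since $\Psi(Ct)\ge C\Psi(t)$ for $C\ge1$, constant factors can be moved inside $\Psi$.

\subsection{Upper Bound}
Rescale so that $5\sigma=1$. Let $S^*$ be a set of $k$ clean indices. Sub-Gaussianity gives $\E e^{\epsilon_i^2/(4\sigma^2)}\le\sqrt2$. Hence $\sum_{i\in S^*}z_i^2\le k$ with probability at least $1-e^{-5k}$. Condition on such a vector $z$.

\paragraph{The constraint.} By (F3), with probability at least $1-e^{-5p}$, the sums
\[
\sum_i\mathbf 1\{z_i+\ip{x_i}{u}>a\}\sign\ip{x_i}{v}
\]
are within $C_*\sqrt{np}$ of their means for all $u,a,v$. This fixes $C_*$. Fact (F3) applies because each summand is a difference of two indicators of intersections of two halfspaces in $\R^{p+1}$, and these sets have VC dimension $O(p)$.

At $u=0$ the mean is zero. So $w^*\in\mathcal C$, and the objective in \eqref{eq:lts} is at most $k$ at $\hat w$.

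At $v=u\ne0$ the mean is $\sum_i\bar\Phi(|z_i-a|/\|u\|)$, where $\bar\Phi$ is the standard Gaussian tail. Let $\hat u=w^*-\hat w$, which we may assume is nonzero. By \eqref{eq:C} and continuity in $u$,
\[
\sum_i\bar\Phi(|z_i-a|/\|\hat u\|)\le2C_*\sqrt{np}\qquad\text{for all }a\in\R .
\]
Put $M=7C_*\sqrt{np}$, so that $M/k=7C_*\theta$. Call $\rho>0$ \emph{thin} if every interval of length $\rho$ contains at most $M$ of the $z_i$. This property depends only on $z$. Since $\bar\Phi(1/2)>2/7$, every $\rho\le\|\hat u\|$ is thin.

\paragraph{Case $M\le k/4$.} At least $3k/4$ of the $z_i$ lie in $[-2,2]$. Hence $3k/4\le M(1+4/\|\hat u\|)$, which gives $\|\hat u\|\le8M/k\le C\theta$.

\paragraph{Case $M>k/4$.} Fix a thin $\rho\ge1$. Let $\mathcal B_\rho$ be the event that some $u$ with $\rho\le\|u\|\le2\rho$ and some $S$ with $|S|=k$ satisfy $\sum_{i\in S}(z_i+\ip{x_i}{u})^2\le k$. Define
\[
\xi_i(u)=\exp\Big(-(z_i+\ip{x_i}{u})^2+\frac{\|x_i\|^2}{4p}\Big),\qquad Y=\int_{\rho/2\le\|u\|\le3\rho}\ \sum_{|S|=k}\ \prod_{i\in S}\xi_i(u)\,du .
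\]
Suppose $(u,S)$ witnesses $\mathcal B_\rho$, and let $v$ be uniform on $B_{1/2}$. Then $\E_v\ip{x_i}{v}=0$ and $\E_v\ip{x_i}{v}^2\le\|x_i\|^2/(4p)$. By Jensen's inequality, $\E_v\prod_{i\in S}\xi_i(u+v)\ge e^{-k}$. So $Y\ge e^{-k}\vol(B_{1/2})$ on $\mathcal B_\rho$.

Next let $r=\|u\|\in[\rho/2,3\rho]$. Split $x_i$ into its component along $u$ and the orthogonal part. A Gaussian integral gives
\[
\E\xi_i(u)=\Big(1-\frac1{2p}\Big)^{-(p-1)/2}\,\frac{e^{-z_i^2/(1+4r^2)}}{\sqrt{2r^2+1/2}}\le\frac C\rho\,e^{-z_i^2/(37\rho^2)} .
\]
Since $\rho$ is thin, $\sum_i\E\xi_i(u)\le CM/\rho$. By independence, $\E Y\le\vol(B_{3\rho})(CM/\rho)^k/k!$. Markov's inequality now yields
\[
\PP(\mathcal B_\rho)\le e^k(6\rho)^p\,\frac{(CM/\rho)^k}{k!}\le(C_3M/k)^k\rho^{p-k} .
\]
Let $\rho_*=(C_4M/k)^{k/(k-p)}$ with $C_4\ge4$ large, so that $\rho_*\ge1$. Sum the last bound over the thin values among $\rho=2^j\rho_*$, $j\ge0$. The total is at most $2(C_3/C_4)^k\le e^{-5k}$.

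If $\|\hat u\|\ge\rho_*$, then $\mathcal B_\rho$ occurs for one of these thin values. So $\|\hat u\|<\rho_*\le\Psi(C\theta)$ outside an event of probability $e^{-5k}$. The three failure probabilities add up to at most $3e^{-5p}$. \qed

\subsection{Lower Bound}
Take $\sigma=1$ and $\theta_0=10^{10}$.

\paragraph{A bound of order $\theta$.} If $\kappa>1/40$, apply Lemma~\ref{lem:assouad} with Gaussian noise and $\mu=\delta_0$. Otherwise let the noise have density $K$, which is in $SG(1)$. Put $\zeta=40\kappa$ and $\mu(\{j\})=\tanh(\zeta/2)e^{-\zeta|j|}$ for $j\in\mathbb Z$. Then $\mu(\{0\})\ge10\kappa$. The density $g=K*\mu$ interpolates these masses linearly, so $|g'|/g\le e^\zeta-1\le80\kappa$. In both cases Lemma~\ref{lem:assouad} gives the lower bound $c\theta$.

This is enough if $\theta<\theta_0$, since then $\Psi(\theta/\theta_0)\le\theta$. It is also enough if $\theta\ge\theta_0$ and $k>\frac p4\log\theta$, since then $k\ge2p$ and $\theta^{p/(k-p)}\le e^8$. From now on assume
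\[
\theta\ge\theta_0,\qquad k\le\tfrac p4\log\theta .
\]

\paragraph{A planted model.} Let $\rho=(\theta/500)^{k/(k-p)}\ge1$ and $\tau=2\rho\sqrt{n/p}\ge2$. Draw $w^*$ from the uniform law $\pi$ on $B_\rho$, and draw a uniformly random $k$-set $S^*$. Let $\epsilon_i\sim\cN(0,1)$. Let $b_i=0$ on $S^*$, and $b_i\sim\cN(0,\tau^2-1)$ independently elsewhere. We show that the posterior has little mass near $w^*$. The comparison of a planted model with a null model follows \citet{aco}.

Write $\mathsf n_s$ for the $\cN(0,s^2)$ density. In the null model the $y_i$ are i.i.d.\ $\cN(0,\tau^2)$ and independent of $X$. The likelihood ratio of $(w,S)$ to the null is
\[
\Lambda(w,S)=\prod_i\frac{\mathsf n_{s_i}(y_i-\ip{x_i}{w})}{\mathsf n_\tau(y_i)},\qquad s_i=\begin{cases}1,&i\in S,\\ \tau,&i\notin S.\end{cases}
\]
Let $\Lambda(w)$ be its average over $S$, and put
\[
Z=\int\Lambda\,d\pi,\qquad Z_{\rm near}=\int_{\|w-w^*\|\le\rho/1000}\Lambda\,d\pi .
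\]

\paragraph{Bounding $\E\Lambda(w)$.} Fix $w,w^*\in B_\rho$ and $S,S^*$. Write $u=w^*-w$, $m=\ip{x_i}{w}$ and $m^*=\ip{x_i}{w^*}$. Given $x_i$, the mean of the $i$-th factor of $\Lambda(w,S)$ is
\[
I_i=\int\frac{\mathsf n_{s_i}(y-m)\,\mathsf n_{s_i^*}(y-m^*)}{\mathsf n_\tau(y)}\,dy ,
\]
where $s_i^*$ is defined from $S^*$ as $s_i$ is from $S$.

First let $i\notin S\cap S^*$. By symmetry we may take $s_i=\tau$. Then
\[
I_i=\exp\Big(\frac{mm^*}{\tau^2}+\frac{m^2((s_i^*)^2-\tau^2)}{2\tau^4}\Big)\le\exp\Big(\frac{m^2+(m^*)^2}{2\tau^2}\Big).
\]
By Cauchy--Schwarz, $\E I_i\le(1-2\rho^2/\tau^2)^{-1/2}\le e^{p/n}$.

Now let $i\in S\cap S^*$ and $\bar m=(m+m^*)/2$. The numerator in $I_i$ equals $\mathsf n_{\sqrt2}(m-m^*)\,\mathsf n_{1/\sqrt2}(y-\bar m)$. Using $y^2/2\le\bar m^2+(y-\bar m)^2$ and $\tau^2\ge2$, we get
\[
I_i\le\tau\,e^{-\ip{x_i}{u}^2/4}\,e^{\bar m^2/\tau^2}.
\]
Weighting $\cN(0,I)$ by $e^{-\ip{x}{u}^2/4}$ gives $(1+\|u\|^2/2)^{-1/2}$ times a centered Gaussian law with covariance at most $I$. Hence
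\[
\E I_i\le t\,e^{p/n},\qquad t=2\tau/\max\{1,\|u\|\}.
\]

Multiplying over $i$ gives $\E\Lambda(w,S)\le e^p\,t^{|S\cap S^*|}$. For a uniformly random $S$,
\[
\E\,t^{|S\cap S^*|}\le\sum_{J\subseteq S^*}t^{|J|}\,\PP(J\subseteq S)\le(1+\kappa t)^k .
\]
With $\Delta=2\kappa\tau=4\rho/\theta$, we obtain
\[
\E Z_{\rm near}\le\frac{e^p}{\vol(B_\rho)}\int_{\|u\|\le\rho/1000}\Big(1+\frac\Delta{\max\{1,\|u\|\}}\Big)^kdu .
\]

\paragraph{Bounding $\E Z_{\rm near}$.} Split the integral into three regions.
\begin{enumerate}
\item Suppose $\max\{1,\|u\|\}\le\Delta$. The integrand is at most $(2\Delta)^k\max\{1,\|u\|\}^{-k}$, and $\int_{\R^p}\max\{1,\|u\|\}^{-k}du=\vol(B_1)\,k/(k-p)$. The contribution is at most $e^pk(8/\theta)^k\rho^{k-p}\le(16e/500)^k\le0.01$, as $k\ge2$.
\item Suppose $\max\{1,\|u\|\}>\Delta$ and $\|u\|\le\rho/\sqrt\theta$. The integrand is at most $2^k\le\theta^{p/4}$. The contribution is at most $(e\theta^{-1/4})^p\le0.01$.
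\item Suppose $\|u\|>\rho/\sqrt\theta$. The integrand is at most $e^{4k/\sqrt\theta}\le e^p$. The contribution is at most $(e^2/1000)^p\le0.01$.
\end{enumerate}
So $\E Z_{\rm near}\le0.03$.

\paragraph{The posterior.} The variable $Z$ is the density of the planted data with respect to the null. Hence $\PP(Z<0.2)\le0.2$ in the planted model. Let $w'$ be a posterior sample, drawn independently of $w^*$ given the data. Then
\[
\PP(\|w'-w^*\|\le\rho/1000)=\E[Z_{\rm near}/Z]\le0.2+5\cdot0.03=0.35 .
\]
Given the data, $w^*$ and $w'$ are i.i.d. For any estimator, Jensen's inequality and the triangle inequality therefore give
\[
\PP(\|\hat w-w^*\|\le\rho/2000)^2\le\PP(\|w'-w^*\|\le\rho/1000)\le0.35 .
\]
Thus the error exceeds $\rho/2000\ge\Psi(\theta/10^6)$ with probability at least $0.4$. Fixing the worst pair $(w^*,b)$ completes the proof. \qed

\section{Some Standard Results}\label{app:facts}
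\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality} \citep[Theorem 2.10]{blm}. Let $\xi_i$ be independent with $\sum_i\E|\xi_i|^m\le\frac{m!}{2}vB^{m-2}$ for all integers $m\ge2$. Then $\PP\big(|\sum_i(\xi_i-\E\xi_i)|>\sqrt{2vt}+Bt\big)\le2e^{-t}$.
\item[(F2)] \emph{Sample covariance} \citep[Theorem 4.6.1]{ver}. If $X\in\R^{n\times p}$ has i.i.d.\ $\cN(0,1)$ entries and $n\ge Cp$, then $\|X^TX/n-I\|\le0.01$ with probability at least $1-2e^{-cn}$.
\item[(F3)] \emph{VC inequality}. Let $\xi_1,\dots,\xi_n$ be independent, and let $\mathcal F$ be a class of sets of VC dimension at most $d$, where $d\ge1$. With probability at least $1-e^{-t}$,
\[
\sup_{F\in\mathcal F}\Big|\sum_i\big(\mathbf 1\{\xi_i\in F\}-\PP(\xi_i\in F)\big)\Big|\le C\sqrt{n(d+t)} .
\]
This is \citet[Theorem 8.3.23]{ver} combined with the bounded differences inequality. The proof, by symmetrization, does not require identical distributions.
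\item[(F4)] \emph{Assouad's lemma} \citep[Theorem 2.12]{tsy}. Let laws be indexed by $\{0,1\}^p$, with total variation distance at most $\delta$ between the laws at adjacent vertices. Under the uniform prior, every estimator of the vertex has expected Hamming error at least $p(1-\delta)/2$.
\end{enumerate}

\end{document}
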